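\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\E{\mathop{\mathbb{E}}}
\def\err{\mathrm{err}_\delta}
\def\risk{\mathrm{risk}_\delta}
\def\alg{\mathcal{A}}
\def\eps{\varepsilon}
\newcommand{\ind}[1]{\mathds{1}\big(#1\big)}

\title{The Price of Pairwise Weak Learning\\ in Adversarially Robust Multiclass Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abernethy, Awasthi and Kale showed that a multiclass learner can be boosted to adversarial robustness if it has an edge $\gamma$ against every weighting of targeted attacks. We determine how much this costs. Fix any norm on $\R^d$, let there be $k$ classes, and put $\Lambda=\min\{d,\log_2 k\}$. For $\gamma$ and $\eps$ below absolute constants, $\Theta((\Lambda+\log(1/\eps))/\gamma^2)$ calls to the weak learner are necessary and sufficient for robust risk $\eps$, when aggregation and computation are unrestricted. We also construct a class that is weakly learnable from $m_0$ examples, but for which every robust learner needs $\Omega(m_0\Lambda/(\gamma^2\eps))$ examples. This is tight up to a constant factor when $\log(1/\eps)=O(\Lambda)$, and up to $O(\log(1/\eps))$ in general. Hence for two classes and constant $\eps$, robustness raises the sample overhead of weak-to-strong learning from $1/\gamma$ to $1/\gamma^2$. In Hilbert space with countably many classes, weak robust learnability in this sense does not imply robust learnability.
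\end{abstract}

\section{Introduction}

A classifier is robust at an example if it predicts the correct label on a whole ball around it. Such classifiers are expensive to train, which makes it attractive to assemble one from predictors that are only slightly robust. \citet{aak} gave a boosting framework for this purpose. Their main theorem assumes a \emph{pairwise} weak learning condition. For every weighting of examples and wrong labels, the weak learner must be robustly correct more often, by a margin $\gamma$, than an attacker can steer it to the named wrong label. Their stronger \emph{one-vs-all} condition asks for robust accuracy $(1+\gamma)/2$, and is boosted just as in the binary case. The pairwise condition is the one that allows robust accuracy far below one half.

With multiplicative weights, their theorem fits $m$ examples with $k$ classes in $O(\log(mk)/\gamma^2)$ rounds. For generalization they suggest multiplying the number of rounds by the complexity of one round. Experience without an adversary suggests that both estimates could be improved. There, multiclass boosting need not depend on $k$ \citep{bdmm}. Also, a binary class that is weakly learnable from $m_0$ examples is strongly learnable from $O(m_0/\gamma)$ examples, even though boosting takes $1/\gamma^2$ rounds \citep[Fact~2.1]{bhkt}. We show that robustness rules out both improvements, except that the dimension caps the dependence on $k$. Throughout, $\Lambda=\min\{d,\log_2k\}$, and our lower bounds assume $\gamma\le2^{-10}$ and $\eps\le1/64$.

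\textbf{The optimal number of calls, in every norm.} Robust risk $\eps$ takes $\Theta((\Lambda+\log(1/\eps))/\gamma^2)$ calls (Theorems~\ref{thm:upper} and~\ref{thm:calls}). The constants do not depend on the norm. So when $d\ge\log_2k$, no aggregation rule removes the $\log k$. In lower dimension $\log k$ can be replaced by $d$, using a rule that we do not claim is efficient. The weighted plurality vote of \citet{aak} cannot do this: it needs $\Omega(\log k/\gamma^2)$ calls for large $k$, even on the line (Proposition~\ref{prop:vote}).

\textbf{A sample lower bound for all learners.} Our booster uses $O(m_0/\eps)$ fresh examples per round. When $\log(1/\eps)=O(\Lambda)$, the resulting total is optimal even among algorithms that know the concept class and the weak learner, and may run the latter arbitrarily often (Theorem~\ref{thm:samples}). The lower bound grows without limit in $d$ and $k$. It therefore yields a class in Hilbert space, with countably many labels, that is weakly robustly learnable from one example but is not robustly learnable (Corollary~\ref{cor:hilbert}).

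\section{Related Work}

Other conditions for robust boosting have been studied since \citet{aak}. \citet{zhang} weaken the pairwise condition by placing the perturbation inside the weighting, and characterize when a robust vote exists. \citet{bmsz} boost learners that are accurate on clean data and occasionally robust at twice the radius. The closest lower bounds on calls are those of \citet{mhs20} for a non-robust learner and of \citet{m26} for a robust empirical risk minimizer. Both concern two classes and specially designed perturbation sets. Without an adversary, \citet{freund} proved that $\Theta(\log(1/\eps)/\gamma^2)$ calls is optimal. The $\log(1/\eps)$ term in our bound is his, as are boosting by filtering and the use of a noisy oracle in lower bounds. \citet{bhmms} study the cost of $k$ for a different, non-robust weak learner. We know of no earlier lower bound for the pairwise robust condition that grows with $k$ or $d$.

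On sample complexity, the closest result is by \citet{bhkt}, who prove an overhead of $\tilde\Omega(1/\gamma^2)$ when the weak learner works only on smooth distributions. Our weak learner works on all distributions. Like them, we measure a weak learner by its sample size. Bounds in terms of VC dimension answer a different question; see \citet{lr} for boosting, and \citet{m26} and \citet{hs} for robust learning. Corollary~\ref{cor:hilbert} was suggested by the class of \citet{bcdmy}, which has Natarajan dimension one and is not learnable.

We borrow several tools. The upper bound uses the sparse regret bound of \citet{kp}. Viewing a robust predictor as a way of settling conflicts between overlapping examples follows \citet{mhs22}. Our geometric construction uses the observation of \citet{dms} that algebraic geometry codes have many codewords in a ball of radius below the minimum distance. We transfer it to all norms by the quotient-of-subspace theorem, as \citet{talata} did for kissing numbers. Storing information in a feature small enough for the attacker to erase is a device of \citet{blpr}.

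\section{Boosting framework}

Fix a norm on $\R^d$, a radius $\delta>0$ and $k\ge2$. Let $B(x,r)$ be the closed ball of radius $r$ about $x$. A predictor is a map $h:\R^d\to[k]$. It \emph{fails} on $(x,y)$ unless $h\equiv y$ on $B(x,\delta)$, and $\risk(h,P)$ is its probability of failing on $(x,y)\sim P$. For $y'\ne y$, the loss of \citet{aak} is
\[
\ell_\delta(h;x,y,y')=\ind{y'\in h(B(x,\delta))}-\ind{h\equiv y\text{ on }B(x,\delta)}.
\]
Write $\err(h,D)$ for its mean under a distribution $D$ on triples. All implied constants are absolute. In the upper bound we make the customary assumption that the events considered are measurable.

\begin{definition}[Robust weak learner]\label{def:weak}
A $(\gamma,m_0)$-weak learner for $P$ is a randomized map $\alg$ from lists of $m_0\ge1$ triples to predictors, such that every distribution $D$ on $\{(x,y,y'):(x,y)\in\operatorname{supp}P,\ y'\ne y\}$ satisfies
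\[
\E_{S\sim D^{m_0},\,\alg}\big[\err(\alg(S),D)\big]\le-\gamma .
\]
\end{definition}

In particular, each such $D$ admits a predictor with $\err\le-\gamma$, which is what the theorem of \citet{aak} needs. A learner that achieves $\err\le-\gamma$ with probability $1-\gamma/4$ meets the definition with edge $\gamma/2$. Appendix~\ref{app:ext} extends our two main lower bounds to such high-probability learners, provided $m_0$ exceeds $\gamma^{-2}$ by logarithmic factors.

\begin{definition}[Booster]
A booster draws at most $m$ examples from $P$ and makes at most $T$ adaptive calls to $\alg$ on inputs of its choice. It sees each returned predictor in full, and outputs an arbitrary predictor $f$. It is $\eps$-successful if $\E[\risk(f,P)]\le\eps$ for every $P$ and every $(\gamma,m_0)$-weak learner $\alg$ for $P$.
\end{definition}

\subsection{Boosting by voting on balls}

Given predictors $h_1,\dots,h_t$, let $V(x,y)$ count those that equal $y$ on all of $B(x,\delta)$. Call $(x,y)$ \emph{dominant} if $V(x,y)>V(x',y')$ whenever $y'\ne y$ and $\|x-x'\|\le2\delta$. Dominant pairs with different labels have disjoint $\delta$-balls, since otherwise each count would exceed the other. The \emph{ball vote} predicts $y$ on $B(x,\delta)$ for every dominant $(x,y)$, and predicts $1$ elsewhere.

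Under this rule, a predictor $h$ can support only the following labels in a contest at $x$:
\[
\Gamma_h(x)=\{y':\ h\equiv y'\text{ on }B(x',\delta)\text{ for some }x'\in B(x,2\delta)\}.
\]
The next lemma\footnote{Proofs are collected in Appendix~\ref{app:proofs}.} shows that there are few of them.

\begin{lemma}\label{lem:vote}
We have $\Gamma_h(x)\subseteq h(B(x,\delta))$ and $|\Gamma_h(x)|\le\min\{k,3^d\}$. The ball vote does not fail on $(x,y)$ if $\sum_{i\le t}\ind{y'\in\Gamma_{h_i}(x)}<V(x,y)$ for all $y'\ne y$.
\end{lemma}

Choosing a wrong label for each example is thus an experts problem with sparse gains. This leads to our upper bound.

\begin{theorem}\label{thm:upper}
For all $\gamma\in(0,1]$ and $\eps\in(0,1/2]$, there is an $\eps$-successful booster with
\[
T=O\Big(\frac{\Lambda+\log(1/\eps)}{\gamma^2}\Big)\qquad\text{and}\qquad m=O\Big(\frac{m_0T}{\eps}\Big).
\]
\end{theorem}

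Plurality voting cannot achieve this bound when $\log k$ is much larger than $d$.

\begin{proposition}\label{prop:vote}
Let $k\ge6$, $d\ge1$ and $\gamma\le2^{-10}$. A $\frac18$-successful booster whose output is a weighted plurality vote of the returned predictors has $T>\ln\big(\frac{k-5}{4}\big)/(10\gamma^2)$.
\end{proposition}

\subsection{Conflicting labels in an arbitrary norm}\label{sec:sites}

Our lower bounds use the labels $Y=\{\pm1\}\times[N]$. We call the first coordinate $\sigma(y)$ the \emph{side} of $y$. We place these labels so that a predictor can serve any set of labels from one side, but must trade off any two labels from opposite sides.

\begin{lemma}\label{lem:geometry}
There is an absolute constant $c_0>0$ with the following property. For every norm on $\R^d$ and every $N=2^n$ with integer $0\le n\le c_0d$, there are finitely supported distributions $(\mu_y)_{y\in Y}$ on $\R^d$ such that:
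\begin{enumerate}
\item[(a)] if $y\ne y'$ are on the same side, the supports of $\mu_y$ and $\mu_{y'}$ are at distance more than $2\delta$;
\item[(b)] if $y,y'$ are on opposite sides, some coupling of $v\sim\mu_y$ and $v'\sim\mu_{y'}$ has $\Pr[\|v-v'\|<2\delta]\ge1/2$.
\end{enumerate}
\end{lemma}

In $\ell_\infty^{2n}$, point masses at $\frac{3\delta}2(a,0)$ and $\frac{3\delta}2(0,a)$ for $a\in\{\pm1\}^n$ will do. For general norms we use codes, and the resulting $c_0$ is very small. From now on take $n=\min\{\lfloor c_0d\rfloor,\lfloor\log_2k\rfloor-1\}$. Then $n+1=\Omega(\Lambda)$, and we can regard $Y$ as a subset of $[k]$.

Since the supports are finite, we can fix $\tau\in(0,\delta)$ such that the distances in (a) exceed $2\delta+2\tau$, and every distance below $2\delta$ between support points is at most $2\delta-2\tau$. Take $r_0$ such that $B(0,r_0)$ contains the $(\delta+\tau)$-ball about every support point. \emph{Sites} are disjoint balls $B(o_j,r_0)$. An \emph{example at site $j$} has the form
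\begin{equation}\label{eq:example}
(o_j+v+\omega,\ y),\qquad y\in Y,\quad v\in\operatorname{supp}\mu_y,\quad\|\omega\|\le\tau .
\end{equation}
Let $I\subseteq Y$ be a nonempty set within one side. A predictor \emph{displays} $I$ at site $j$ if it equals $y$ on $B(o_j+v,\delta+\tau)$ for all $y\in I$ and $v\in\operatorname{supp}\mu_y$, and equals the first label of $I$ on the rest of the site. Our weak learners choose a display at each site and predict $1$ outside the sites.

For a triple $b=(x,y,y')$ with $y\in Y$, let $\hat y_b=y'$ if $y'$ lies in $Y$ on the side opposite to $y$. Otherwise let $\hat y_b=(-\sigma(y),1)$. In both cases $\hat y_b$ is opposite to $y$.

\begin{lemma}\label{lem:site}
Fix a site.
\begin{enumerate}
\item[(a)] For every score function $\Phi:Y\to[-1,1]$ there is a random display $h$ such that every triple $b=(x,y,y')$, with $(x,y)$ an example at the site, satisfies $-\E[\ell_\delta(h;b)]\ge(\Phi(y)-\Phi(\hat y_b))/16$.
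\item[(b)] In \eqref{eq:example}, let $y$ be random, let $v\sim\mu_y$ given $y$, and let $\omega$ be arbitrary. Every fixed predictor fails on this example with probability at least $\frac12\min_{\sigma=\pm1}\Pr[\sigma(y)=\sigma]$.
\end{enumerate}
\end{lemma}

\subsection{A lower bound on the number of calls}

Let $\gamma\le2^{-10}$ and $L=\lfloor1/(256\gamma)\rfloor\ge4$. Let $U$ be an integer random variable with $\Pr[U=u]$ proportional to $\max\{L-|u|,0\}^2$. Let $\nu_\pm$ be the law of $U\pm\frac12$, and let $\nu=(\nu_++\nu_-)/2$. Both $U$ and $\nu$ are symmetric about zero.

A \emph{hint for $y$} is a random vector $F\in[-L,L]^Y$ with independent entries, of law $\nu_+$ at $y$ and $\nu$ elsewhere. For $y$ uniform on $Y$, define
\[
\beta_t=\E\Big[\min_{\sigma=\pm1}\Pr[\sigma(y)=\sigma\mid t\text{ independent hints for }y]\Big],
\qquad t_0=\Big\lfloor\frac{L^2}{3}\ln\Big(1+\frac N4\Big)\Big\rfloor .
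\]
Note that $t_0\ge1$ and $t_0=\Omega(\Lambda/\gamma^2)$.

\begin{lemma}\label{lem:hints}
We have $\beta_t\ge\frac14$ for $t\le t_0$, and $\beta_t\ge\frac14e^{-6t/L^2}$ for all $t$.
\end{lemma}

By Lemma~\ref{lem:site}(a), one hint per site is enough for a weak learner. By Lemmas~\ref{lem:site}(b) and~\ref{lem:hints}, a robust predictor needs many.

\begin{theorem}\label{thm:calls}
Let $\gamma\le2^{-10}$ and $\eps\le1/64$. For every norm on $\R^d$ and all $k\ge2$, $m_0\ge1$ and $m<\infty$, every $\eps$-successful booster has
\[
T=\Omega\Big(\frac{\Lambda+\log(1/\eps)}{\gamma^2}\Big).
\]
\end{theorem}

\subsection{A lower bound on the number of examples}

The weak learner behind Theorem~\ref{thm:calls} is an oracle that knows the target. Our next result uses a single weak learner that knows only its input. Call $P$ \emph{realizable} by a class $\mathcal F$ if $\risk(f,P)=0$ for some $f\in\mathcal F$.

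\begin{theorem}\label{thm:samples}
Let $\gamma\le2^{-10}$. For every norm on $\R^d$ and all $k\ge2$ and $m_0\ge1$, there are a finite class $\mathcal F$ and a map $\alg$ such that:
\begin{enumerate}
\item[(a)] $\alg$ is a $(\gamma,m_0)$-weak learner for every $P$ realizable by $\mathcal F$;
\item[(b)] for every $\eps\le1/64$, any algorithm with expected robust risk at most $\eps$ on all such $P$ needs
\[
m=\Omega\Big(\frac{m_0\Lambda}{\gamma^2\eps}\Big)\quad\text{examples.}
\]
\end{enumerate}
\end{theorem}

The idea is to let each example $i$ carry, in its offset $\omega$, a hint $F_{ij}$ for the label of each of $t_0$ other examples $j$. These hints are too few for a robust learner. The difficulty is that they are fixed before $D$ is chosen, so $D$ can name exactly the wrong labels that the noise happens to favor.

We arrange that naming such a label also helps the weak learner. For each label $y'$ opposite to its own, example $j$ stores the product of $F_{ij}(y')$ with the side of example $i$. Without example $i$, these products are pure noise. But if $D$ names a label $y'$ at $j$ for which $F_{ij}(y')$ is large, the stored product points to the side of $i$. What is lost in predicting $j$ from $i$ is then regained exactly in predicting $i$ from $j$; see \eqref{eq:cancel}. Training and test triples have the same distribution, so the two cases are equally likely.

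For $k=2$ the pairwise and one-vs-all conditions coincide. At constant $\eps\le1/64$, Theorems~\ref{thm:upper} and~\ref{thm:samples} then give a worst-case overhead of $\Theta(1/\gamma^2)$, against $O(1/\gamma)$ without an adversary. At the other extreme the overhead is infinite.

\begin{corollary}\label{cor:hilbert}
On the Hilbert space $\ell_2$ with label set $\mathbb N$, there is a class with a single $(2^{-10},1)$-weak learner for all realizable distributions, such that no algorithm with a finite sample size has expected robust risk at most $1/64$ on all of them.
\end{corollary}

\section{Conclusion}

For small $\gamma$ and small constant $\eps$, the pairwise condition costs a factor $\Theta(\min\{d,\log k\}/\gamma^2)$ in both calls and examples, in every norm. The bound on calls is tight for all smaller $\eps$ as well. We have not determined whether the additional $m_0\log(1/\eps)/(\gamma^2\eps)$ examples used in Theorem~\ref{thm:upper} are necessary for every learner. It would also be useful to find base classes for which the ball vote can be evaluated efficiently.

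\begin{thebibliography}{99}\small
\bibitem[Abernethy et al.(2021)]{aak} J.~Abernethy, P.~Awasthi, S.~Kale. A multiclass boosting framework for achieving fast and provable adversarial robustness. arXiv:2103.01276, 2021.
\bibitem[Blanc et al.(2024)]{bhkt} G.~Blanc, A.~Hayderi, C.~Koch, L.-Y.~Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. \emph{FOCS}, 2024. arXiv:2409.11597.
\bibitem[Blum et al.(2022)]{bmsz} A.~Blum, O.~Montasser, G.~Shakhnarovich, H.~Zhang. Boosting barely robust learners: a new perspective on adversarial robustness. \emph{NeurIPS}, 2022.
\bibitem[Brukhim et al.(2021)]{bhmms} N.~Brukhim, E.~Hazan, S.~Moran, I.~Mukherjee, R.~Schapire. Multiclass boosting and the cost of weak learning. \emph{NeurIPS}, 2021.
\bibitem[Brukhim et al.(2022)]{bcdmy} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, A.~Yehudayoff. A characterization of multiclass learnability. \emph{FOCS}, 2022.
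\bibitem[Brukhim et al.(2023)]{bdmm} N.~Brukhim, A.~Daniely, Y.~Mansour, S.~Moran. Multiclass boosting: simple and intuitive weak learning criteria. \emph{NeurIPS}, 2023.
\bibitem[Bubeck et al.(2019)]{blpr} S.~Bubeck, Y.~T.~Lee, E.~Price, I.~Razenshteyn. Adversarial examples from computational constraints. \emph{ICML}, 2019.
\bibitem[Dumer et al.(2003)]{dms} I.~Dumer, D.~Micciancio, M.~Sudan. Hardness of approximating the minimum distance of a linear code. \emph{IEEE Trans.\ Inform.\ Theory} 49, 2003.
\bibitem[Freund(1995)]{freund} Y.~Freund. Boosting a weak learning algorithm by majority. \emph{Information and Computation} 121, 1995.
\bibitem[Garcia and Stichtenoth(1996)]{gs} A.~Garcia, H.~Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J.\ Number Theory} 61, 1996.
\bibitem[Hanneke and Shaeiri(2026)]{hs} S.~Hanneke, A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
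\bibitem[Kwon and Perchet(2016)]{kp} J.~Kwon, V.~Perchet. Gains and losses are fundamentally different in regret minimization: the sparse case. \emph{JMLR} 17, 2016. Numbering as in arXiv:1511.08405.
\bibitem[Larsen and Ritzert(2022)]{lr} K.~G.~Larsen, M.~Ritzert. Optimal weak to strong learning. \emph{NeurIPS}, 2022.
\bibitem[Milman(1985)]{milman} V.~Milman. Almost Euclidean quotient spaces of subspaces of a finite-dimensional normed space. \emph{Proc.\ AMS} 94, 1985.
\bibitem[Milman and Schechtman(1986)]{ms} V.~Milman, G.~Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Springer, 1986.
\bibitem[Montasser(2026)]{m26} O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
\bibitem[Montasser et al.(2020)]{mhs20} O.~Montasser, S.~Hanneke, N.~Srebro. Reducing adversarially robust learning to non-robust PAC learning. \emph{NeurIPS}, 2020.
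\bibitem[Montasser et al.(2022)]{mhs22} O.~Montasser, S.~Hanneke, N.~Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. \emph{NeurIPS}, 2022.
\bibitem[Stichtenoth(2009)]{sti} H.~Stichtenoth. \emph{Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.
\bibitem[Talata(1998)]{talata} I.~Talata. Exponential lower bound for the translative kissing numbers of $d$-dimensional convex bodies. \emph{Discrete Comput.\ Geom.} 19, 1998.
\bibitem[Zhang et al.(2022)]{zhang} D.~Zhang, H.~Zhang, A.~Courville, Y.~Bengio, P.~Ravikumar, A.~S.~Suggala. Building robust ensembles via margin boosting. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

We begin with the ball vote and the upper bound.

\begin{proof}[\bf Proof of Lemma~\ref{lem:vote}]
If $x'$ witnesses $y'\in\Gamma_h(x)$, then the midpoint of $x$ and $x'$ lies in $B(x,\delta)$ and has label $y'$. Witnesses for distinct labels have disjoint $\delta$-balls inside $B(x,3\delta)$, so comparing volumes gives $|\Gamma_h(x)|\le3^d$. Finally, $V(x',y')\le\sum_i\ind{y'\in\Gamma_{h_i}(x)}$ whenever $\|x-x'\|\le2\delta$. The stated condition therefore makes $(x,y)$ dominant.
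\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
It suffices to obtain expected risk $6\eps$. Set
\[
s=\max\{3,\min\{k,3^d\}\},\quad b=\lceil1/\eps\rceil,\quad\eta=\gamma/2,\quad T=\lceil C(\Lambda+\ln(1/\eps))/\gamma^2\rceil,
\]
where $C$ is a large constant. Note that $\ln s\le2\Lambda$.

We use Theorem~2.2 of \citet{kp}. For any finite number of experts, it gives a deterministic online choice of distributions over the experts with regret at most $\rho=\sqrt{2eT\ln s}$ over $T$ rounds, provided each gain vector has entries in $[0,1]$ and at most $s$ nonzero entries. Padding with zero gains extends the bound to every prefix.

\emph{The algorithm.} Suppose $h_1,\dots,h_t$ have been returned so far. For each example $w=(x,y)$, run this online algorithm on the experts $y'\ne y$ with gains $\ind{y'\in\Gamma_{h_i}(x)}$. Let $\pi_i(w)$ be its $i$th distribution, which depends only on $w$ and $h_1,\dots,h_{i-1}$. Put
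\[
\lambda_i(w)=\Pr_{y'\sim\pi_i(w)}[y'\in\Gamma_{h_i}(x)]-\ind{h_i\equiv y\text{ on }B(x,\delta)},
\qquad u(w)=\eta\Big(\rho+\sum_{i\le t}\lambda_i(w)\Big).
\]
By the regret bound and Lemma~\ref{lem:vote}, the current ball vote can fail on $w$ only if $u(w)\ge0$.

A \emph{trial} draws fresh examples $w_1,\dots,w_b$. It selects $w_j$ with probability $p_j=e^{u(w_j)}/(1+\sum_le^{u(w_l)})$, and selects nothing with the remaining probability. A selected $w_j$ is completed to a triple by drawing $y'\sim\pi_{t+1}(w_j)$. Let $W$ be the probability that a trial produces a triple, and let $D$ be the law of that triple given that one is produced.

In each of $T$ rounds, run $4m_0$ trials. If they produce at least $m_0$ triples, call $\alg$ on the first $m_0$, which are independent draws from $D$, and append the result to the list. Otherwise leave the list unchanged. At the end, consider the ball votes held at the starts of the $T$ rounds. Return the one that fails least often on $O(\ln(T/\eps)/\eps)$ fresh examples. The total number of examples is $O(m_0T/\eps)$.

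\emph{Small $W$ implies small risk.} Let $f$ be the current ball vote. If $f$ fails on some example of a trial, that trial produces a triple with probability at least $1/2$. So $W\ge\frac12\big(1-(1-\risk(f,P))^b\big)$, and $W<1/4$ implies $\risk(f,P)<(\ln2)/b\le\eps$.

\emph{Some round has small $W$.} Consider the potential
\[
\Psi=\E_{w_1,\dots,w_b\sim P}\ln\Big(1+\sum_je^{u(w_j)}\Big)\ge0 .
\]
Initially $\Psi\le\ln(1+b)+\eta\rho\le\gamma^2T/64$, if $C$ is large. Appending $h_{t+1}$ changes $\Psi$ by at most $\eta$ in absolute value. By $\ln(1+a)\le a$, the bound $e^a-1\le a+a^2$ for $|a|\le1$, and the inclusion in Lemma~\ref{lem:vote}, the change is at most
\[
\E\sum_jp_j\big(e^{\eta\lambda_{t+1}(w_j)}-1\big)\le W\big(\eta\,\err(h_{t+1},D)+\eta^2\big).
\]
The expectation of this over the call is at most $-W\gamma^2/4$. If $W\ge1/4$, a call occurs with probability at least $1/2$, since $\mathrm{Bin}(4m_0,1/4)$ has median $m_0$. The conditional drift of $\Psi$ in such a round is thus at most $-\gamma^2/32$.

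If all $T$ rounds start with $W\ge1/4$, then the martingale part of $\Psi$ must rise by at least $\gamma^2T/64$, because $\Psi\ge0$. Its increments are bounded by $\gamma$, so by Azuma's inequality this has probability at most $\exp(-\gamma^2T/8192)\le\eps$. Otherwise some candidate has risk at most $\eps$. Multiplicative Chernoff bounds and a union bound then show that the returned candidate has risk at most $4\eps$, except with probability $\eps$. The expected risk is at most $6\eps$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:vote}]
Let $P$ be uniform on $J$ examples with label $1$ and disjoint balls. In each ball mark distinct points $z_6,\dots,z_k$. The weak learner ignores its input and treats the balls independently. With probability $1/3$ it gives the whole ball label $1$, and we call it \emph{clean} there. Otherwise it gives the ball a uniformly random label from $\{2,\dots,5\}$, except that each $z_c$ independently gets label $c$ with probability $(1-3\gamma)/2$. The expected loss is $-1/6$ for $y'\le5$ and $-\gamma$ for $y'\ge6$.

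Draw all $T$ answers in advance. Fix one ball and voting weights that sum to one. Split the calls uniformly at random into three groups, the first being the clean ones. The three groups have equal weight with probability at most $1/3$, as one sees by conditioning on all but one call of positive weight. By symmetry, the clean weight is below $1/3$ with probability at least $2/9$.

Condition on such a set of clean calls. Label $c$ beats label $1$ at $z_c$ if it receives at least half of the remaining weight. With fair coins this has probability at least $1/2$. The density of the fair coins with respect to the actual coins has second moment at most $(1-9\gamma^2)^{-T}\le e^{10\gamma^2T}$. By Cauchy--Schwarz, the actual probability is at least $\frac14e^{-10\gamma^2T}$. These events are independent over $c$. So if $k-5\ge4e^{10\gamma^2T}$, the vote fails with probability at least $\frac29(1-1/e)>0.14$.

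The outcomes at the $J$ balls are i.i.d.\ in a finite set, so their empirical distribution converges in expected total variation as $J\to\infty$. For large $J$ the expected risk therefore exceeds $1/8$, even for the best weights in hindsight.
\end{proof}

Next we prove the three lemmas used in the lower bounds.

\begin{proof}[\bf Proof of Lemma~\ref{lem:geometry}]
For $n=0$ take both distributions to be the point mass at the origin. For $n\ge1$ we use two published facts.
\begin{itemize}
\item Let $q=128^2$ and $i\ge1$. There is a function field over $\F_q$ of genus $g\le128^i$ with at least $r=127\cdot128^i$ rational places \citep{gs}. Hence for each integer $1\le\Delta\le r$ there is a linear code in $\F_q^r$ with minimum distance at least $\Delta$ and codimension at most $\Delta-1+g$ \citep[Chapter~2]{sti}.
\item There is an absolute $c>0$ such that every $d$-dimensional normed space has subspaces $E_0\subseteq E$ for which $E/E_0$ has dimension at least $cd$ and is $1.005$-isomorphic to a Euclidean space. This is the quotient-of-subspace theorem \citep{milman}, followed by Dvoretzky's theorem in proportional dimension for spaces at bounded distance from Euclidean space \citep{ms}.
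\end{itemize}
Put $c_0=2^{-28}c$. Choose the least admissible $r\ge30n$. Then $r\le2^{14}n$, so $qr\le cd$.

\emph{A coset with many light vectors.} Take a code $C$ with $\Delta=\lceil0.51r\rceil$. It has at most $q^{0.52r}$ cosets. So for some coset $C'$, the set $\mathcal W\subseteq C'$ of vectors of Hamming weight $r/2$ has size
\[
|\mathcal W|\ge\binom r{r/2}\frac{(q-1)^{r/2}}{q^{0.52r}}\ge\frac{2^{0.72r}(1-1/q)^{r/2}}{r+1}\ge2^{r/2}.
\]
Here $C'\ne C$, because $0<r/2<\Delta$. Identify $\F_q^r$ with $\F_2^{14r}$ as an additive group. Since
\[
\sum_{l\le r/30}\binom{14r}{l}\le(420e)^{r/30}<2^{r/2},
\]
the Sauer--Shelah lemma gives a projection $\pi$ onto $n$ of the bits with $\pi(\mathcal W)=\F_2^n$. Identify $[N]$ with $\F_2^n$, and define
\[
A_{(+,a)}=\{w\in C:\pi(w)=a\},\qquad A_{(-,a)}=\{w\in C':\pi(w)=a\}.
\]
For any $a,a'$, adding a vector of $\mathcal W$ with projection $a+a'$ is a bijection $A_{(+,a)}\to A_{(-,a')}$ that moves every word by Hamming distance $r/2$. In particular all these sets are nonempty. Distinct words within $C$, or within $C'$, are at Hamming distance at least $0.51r$.

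\emph{Embedding.} Replace each symbol by a standard basis vector of $\R^q$. Hamming distance $l$ becomes Euclidean distance $\sqrt{2l}$ in $\R^{qr}$. Because $\sqrt{1.02}>1.005$, after scaling we obtain a map $\psi:C\cup C'\to E$ with two properties in the quotient norm of $E/E_0$. Distinct words of one coset are more than $2\delta$ apart. Words $w\in C$ and $w'\in C'$ at Hamming distance $r/2$ are less than $2\delta$ apart.

For each pair of the second kind, choose $z_{ww'}\in E_0$ with $\|\psi(w)-\psi(w')-z_{ww'}\|<2\delta$. Let $\zeta=\sum b_{ww'}z_{ww'}$, where the $b_{ww'}$ are independent fair bits. Let $\mu_y$ be the law of $\psi(w)+\zeta$, with $w$ uniform on $A_y$ and independent of the bits.

Property (a) holds because $\zeta\in E_0$. For (b), match $w$ to $w'$ by the bijection above, and obtain $\zeta'$ from $\zeta$ by flipping $b_{ww'}$. Given $w'$, the vector $\zeta'$ has the law of $\zeta$, so this is a coupling. With probability $1/2$ we have $b_{ww'}=0$. Then $\zeta'=\zeta+z_{ww'}$, and the two points are less than $2\delta$ apart.
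\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:site}]
(a) Choose a uniformly random side, and put each label $y$ of that side into $I$ independently with probability $\frac34+\frac18\Phi(y)$. If $I$ is empty, replace it by a uniformly random singleton of $Y$. Display $I$. The loss is $-1$ if $y\in I$, and is at most $\ind{y'\in I}$ otherwise.

If $y'$ is opposite to $y$, it follows that
\[
-\E[\ell_\delta]\ge\Pr[y\in I]-\Pr[y'\in I]=(\Phi(y)-\Phi(y'))/16 .
\]
Otherwise $y'$ is on the side of $y$ or outside $Y$. Then the replacement step and the choice of the other side contribute nonnegatively to $-\E[\ell_\delta]$. So $-\E[\ell_\delta]\ge\frac12(\frac58-\frac38)=\frac18$, which is at least $(\Phi(y)-\Phi(\hat y_b))/16$.

(b) Let $\alpha_y$ be the probability, over $v\sim\mu_y$, that the predictor is not identically $y$ on $B(o_j+v,\delta-\tau)$. This event implies failure for every $\omega$. For opposite labels $y,y'$, the two coupled balls of radius $\delta-\tau$ meet with probability at least $1/2$, so $\alpha_y+\alpha_{y'}\ge1/2$. Thus the minima $\alpha_+$ and $\alpha_-$ over the two sides sum to at least $1/2$. The failure probability is at least $\sum_\sigma\Pr[\sigma(y)=\sigma]\,\alpha_\sigma$, which gives the claim.
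\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:hints}]
The normalizing constant of $U$ is $Z=(2L^3+L)/3$. Hence
\[
\chi:=\sum\frac{(\nu_+-\nu)^2}{\nu}=\sum\frac{(\nu_+-\nu_-)^2}{2(\nu_++\nu_-)}\le\sum(\sqrt{\nu_+}-\sqrt{\nu_-})^2=\frac{2L}Z\le\frac3{L^2}.
\]
Take as reference the measure under which all entries of $t$ vectors are i.i.d.\ with law $\nu$. Let $X_y$ be the density of $t$ hints for $y$. Under the reference measure the $X_y$ are i.i.d., with mean $1$ and second moment $(1+\chi)^t$. The density $X_\pm$ conditional on a side is the average of $N$ of them. Therefore
\[
\beta_t=\tfrac12\E\min\{X_+,X_-\}=\tfrac12-\tfrac14\E|X_+-X_-|\ge\tfrac12-\tfrac14\sqrt{2\big((1+\chi)^t-1\big)/N}.
\]
For $t\le t_0$ we have $(1+\chi)^t-1\le N/4$, which proves the first claim.

For the second, let $X,X'$ be independent copies of $X_y$. Concavity of the minimum gives $\beta_t\ge\frac12\E\min\{X,X'\}$. Since $\E\max\{X,X'\}\le2$, Cauchy--Schwarz gives $\E\min\{X,X'\}\ge\frac12(\E\sqrt X)^4$. H\"older's inequality gives $1=\E X\le(\E\sqrt X)^{2/3}(\E X^2)^{1/3}$. Together these yield $\beta_t\ge\frac14(1+\chi)^{-2t}\ge\frac14e^{-6t/L^2}$.
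\end{proof}

With these lemmas we can bound the number of calls.

\begin{proof}[\bf Proof of Theorem~\ref{thm:calls}]
At each of $J$ sites, independently draw $y_j$ uniformly from $Y$ and then $v_j\sim\mu_{y_j}$. Let $P$ be uniform on the examples $(o_j+v_j,y_j)$.

The weak learner displays $\{y_j\}$ at each site $j$ that contains a point of its input, so the loss there is $-1$. At every other site it independently draws a fresh hint $F$ for $y_j$, and applies Lemma~\ref{lem:site}(a) with $\Phi=F/L$. The expected loss on each triple is at most $-1/(32L)\le-2\gamma$. So this is a weak learner for every realization of $P$.

Draw the hints for all $T$ calls in advance, and fix $j$. Modify the booster so that it halts with a constant predictor as soon as site $j$ is sampled or appears in the input of a call. The modified output depends only on the $T$ hints for $y_j$ and on variables independent of those hints and of $(y_j,v_j)$. By Lemma~\ref{lem:site}(b), applied conditionally, it fails on example $j$ with probability at least $\beta_T/2$.

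In any run, the modification has an effect for at most $m+Tm_0$ values of $j$. Hence the original booster satisfies
\[
\eps\ge\E[\risk(f,P)]\ge\frac{\beta_T}2-\frac{m+Tm_0}J .
\]
Letting $J\to\infty$ gives $\beta_T\le2\eps<1/4$. Lemma~\ref{lem:hints} now gives both $T>t_0=\Omega(\Lambda/\gamma^2)$ and $T\ge\frac{L^2}6\ln\frac1{8\eps}\ge\frac{L^2}{12}\ln\frac1\eps$.
\end{proof}

We now turn to the number of examples.

\begin{proof}[\bf Proof of Theorem~\ref{thm:samples}]
\emph{The class.} Take $R=\lceil m_0/2\rceil$ \emph{blocks} of $t_0+1$ sites each, so there are $J=R(t_0+1)\ge2$ sites. Draw $(y_j,v_j)$ as in the previous proof, and put $\sigma_j=\sigma(y_j)$.

For sites $i<j$ in a common block, let $U_{ij}$ be an independent copy of $U$, and put $U_{ji}=-U_{ij}$. For $i\ne j$ in a common block, define $F_{ij}\in[-L,L]^Y$ by $F_{ij}(y_j)=U_{ij}+\frac12$, with all other entries drawn independently from $\nu$. Thus $F_{ij}$ is a hint for $y_j$, and always
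\begin{equation}\label{eq:anti}
F_{ij}(y_j)+F_{ji}(y_i)=1 .
\end{equation}
For labels $y$ on the side opposite to $y_i$, and only for these, define
\[
G_{ij}(y)=\sigma_jF_{ji}(y).
\]
The \emph{message} of site $i$ is $\xi_i=(F_{ij},G_{ij})_j$, where $j$ ranges over the other sites of its block. There are finitely many possible messages. Assign them distinct offsets $\omega(\xi)$ of norm at most $\tau$, small enough that $(v,\xi)\mapsto v+\omega(\xi)$ is injective as $v$ ranges over all the supports. The example at site $i$ is $(x_i,y_i)$, where $x_i=o_i+v_i+\omega(\xi_i)$. Both $i$ and $\xi_i$ can be read from $x_i$.

Each of the finitely many outcomes of this construction contributes one predictor to $\mathcal F$. It equals $y_i$ on each $B(x_i,\delta)$. Off these balls it equals $1$ on $\mathbb Q^d$ and $2$ elsewhere. The only $\delta$-balls on which it is constant are the $B(x_i,\delta)$. So the realizable distributions are exactly those supported on the $J$ examples of a single outcome.

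\emph{The weak learner.} A triple $a$ at site $i$ determines, for every other site $j$ in its block, the score function
\[
\Phi_{a,j}(y)=\frac{F_{ij}(y)+\frac12\sigma(y)\,G_{ij}(\hat y_a)}{2L}\in[-1,1].
\]
At a site $j$ that occurs in its input, $\alg$ displays $\{y_j\}$. At any other site $j$, it averages $\Phi_{a,j}$ over the input triples $a$ in the block of $j$, using the zero function if there are none. It then applies Lemma~\ref{lem:site}(a), independently at each site.

\emph{Proof of (a).} Fix any outcome of the construction and any $D$. For triples $a$ and $b$ at distinct sites $i$ and $j$ of one block, put
\[
K(a,b)=\frac{\Phi_{a,j}(y_j)-\Phi_{a,j}(\hat y_b)}{16}=\frac{F_{ij}(y_j)-F_{ij}(\hat y_b)+F_{ji}(\hat y_a)}{32L}.
\]
The second equality uses $\sigma(y_j)-\sigma(\hat y_b)=2\sigma_j$ and $\sigma_jG_{ij}(\hat y_a)=F_{ji}(\hat y_a)$. When we add $K(b,a)$, the terms in $\hat y_a$ and $\hat y_b$ cancel. By \eqref{eq:anti},
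\begin{equation}\label{eq:cancel}
K(a,b)+K(b,a)=\frac1{32L}.
\end{equation}
For $a$ and $b$ at the same site, set $K(a,b)=1/(64L)$. Then \eqref{eq:cancel} holds for all pairs in a block, and $|K|\le1/8$.

Let $D(r)$ be the mass of block $r$, let $D_r$ be $D$ conditioned on that block, and let $n_r$ count the input triples in it. Given the input, consider a test triple $b$ in block $r$. If $n_r>0$, then $-\E[\ell_\delta(h;b)]$ is at least the average of $K(a,b)$ over the input triples $a$ in that block. At an unsampled site this is Lemma~\ref{lem:site}(a), and at a sampled site $-\ell_\delta=1$. If $n_r=0$, then $-\E[\ell_\delta(h;b)]\ge0$. So, given the input,
\begin{equation}\label{eq:X}
-\E[\err(h,D)]\ \ge\ X:=\sum_{r:\,n_r>0}\frac{D(r)}{n_r}\sum_{a\text{ in block }r}\ \E_{b\sim D_r}K(a,b).
\end{equation}
Given the counts, the input triples in block $r$ are i.i.d.\ from $D_r$. By \eqref{eq:cancel}, $\E_{a,b\sim D_r}K(a,b)=1/(64L)$. Therefore
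\begin{equation}\label{eq:mean}
\E[X\mid n_1,\dots,n_R]=\frac1{64L}\sum_{r:\,n_r>0}D(r).
\end{equation}
The expected mass of the unsampled blocks is at most $\sum_rD(r)e^{-m_0D(r)}\le R/(em_0)<1/2$. Hence $\E X\ge1/(128L)\ge2\gamma$.

\emph{Proof of (b).} Let the outcome be random again, and fix $j$. The other examples involve site $j$ only through $F_{ij}$ and $G_{ij}$, where $i$ ranges over the $t_0$ other sites of its block.

Condition on all the labels. The vectors $F_{ij}$ use distinct variables $U_{ij}$, so they are $t_0$ independent hints for $y_j$. Each entry of $G_{ij}$ is $\sigma_j$ times an entry $F_{ji}(y)$ with $y\ne y_i$. These entries are independent draws from $\nu$, and they occur nowhere else outside example $j$. Since $\nu$ is symmetric, the law of the $G_{ij}$ does not depend on $y_j$, and they are independent of the remaining data in the other examples. Finally, $v_j$ occurs only in example $j$.

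Thus, given all the other examples, $y_j$ has the posterior that results from $t_0$ independent hints, and $v_j\sim\mu_{y_j}$ given $y_j$. By Lemmas~\ref{lem:site}(b) and~\ref{lem:hints}, any predictor computed from the other examples fails on example $j$ with probability at least $1/8$.

Let $P$ put mass $1-32\eps$ on example $1$ and mass $32\eps/(J-1)$ on each other example. The sampled indices are independent of the outcome. If $m\le(J-1)/(64\eps)$, each $j\ne1$ is absent from the sample with probability at least $1/2$. The expected risk, averaged over outcomes, is then at least $32\eps\cdot\frac12\cdot\frac18=2\eps$. So a successful algorithm needs
\[
m>\frac{J-1}{64\eps}\ge\frac{m_0(t_0+1)}{256\,\eps}=\Omega\Big(\frac{m_0\Lambda}{\gamma^2\eps}\Big).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:hilbert}]
For each $d\ge1$, take the Euclidean construction of Theorem~\ref{thm:samples} with $k=2^d$, $m_0=1$ and $\gamma=2^{-10}$. Place it in the first $d$ coordinates of $\ell_2$, with all balls now taken in $\ell_2$. Choose the sites of all these instances to be disjoint, and replace $\mathbb Q^d$ by a countable dense subset of $\ell_2$. Lemma~\ref{lem:site} remains valid, because its proof uses only distances and allows arbitrary labels outside $Y$. So the proof of Theorem~\ref{thm:samples} applies to each instance.

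Take the union of the classes. One example identifies its instance, so the weak learners combine into one. A learner with expected robust risk at most $1/64$ needs $\Omega(d)$ examples for every $d$.
\end{proof}

\section{Extension to High-Probability Weak Learners}\label{app:ext}

When $m_0$ is large enough, the weak learners in our lower bounds have their edge with high probability. Theorems~\ref{thm:calls} and~\ref{thm:samples} then hold under this stronger requirement too.

\begin{lemma}
Let $\kappa\in(0,1)$ and $\theta=\gamma^2/(8\ln(4/\kappa))$, and suppose that $m_0\ge\frac8\theta\ln\frac8{\theta\kappa}$. For every $D$ as in Definition~\ref{def:weak}, the weak learners in the proofs of Theorems~\ref{thm:calls} and~\ref{thm:samples} return $h$ with $\err(h,D)\le-\gamma$ with probability at least $1-\kappa$.
\end{lemma}

\begin{proof}
Consider the learner of Theorem~\ref{thm:samples}. We exclude four events, each of probability at most $\kappa/4$.

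First, at most $2/\theta$ sites and blocks have mass at least $\theta$. By Chernoff's bound, each of them receives at least half its expected number of input triples, except with total probability $(2/\theta)e^{-m_0\theta/8}\le\kappa/4$.

Second, by a union bound over sets of blocks, the sampled blocks have total mass below $1/2$ with probability at most $2^{R-m_0}\le\kappa/4$.

Third, condition on block counts that have these two properties. By \eqref{eq:mean}, $X$ has mean at least $2\gamma$. It is a sum of independent terms whose squared ranges add to at most
\[
\sum_{r:\,n_r>0}\frac{D(r)^2}{16n_r}\le\frac{\theta+2/m_0}{16}\le4\theta .
\]
By Hoeffding's inequality, $X<3\gamma/2$ has probability at most $e^{-\gamma^2/(8\theta)}=\kappa/4$.

Fourth, condition on an input that avoids the first three events. Then $-\err(h,D)$ is a sum of independent contributions from the sites, with mean at least $3\gamma/2$ by \eqref{eq:X}. Sampled sites contribute constants. Every other site has mass below $\theta$, so the squared ranges again add to at most $4\theta$. Hence $-\err(h,D)<\gamma$ has probability at most $\kappa/4$.

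For the learner of Theorem~\ref{thm:calls}, the mean given any input is at least $2\gamma$, so the first and fourth steps suffice.
\end{proof}

\end{document}
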